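# The Order of Approach in Eliciting Estimates from Suppliers with Limited Precision: Constant Overpayment, and a Lower Bound for Index Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centre needs a fused estimate whose precision is proportional to the number $N$ of suppliers. It first collects their costs and then hires them one at a time. It learns a supplier's maximum precision only on hiring it, and must fix the payment rule at that moment. Papakonstantinou, Rogers, Gerding and Jennings make this procedure truthful by hiring in an order that ignores the costs. We determine how far their mechanism can be improved for large $N$, assuming linear costs and bounded precisions drawn independently from distributions that satisfy mild regularity conditions. Let $\delta$ be the allowed probability of missing the required precision, where $e^{-\gamma N}\le\delta\le N^{-2}$ for a small constant $\gamma$, and measure overpayment against the market-clearing price. In their uniform setting, their best mechanism overpays by $\Theta(\sqrt{N\ln(1/\delta)})$. Among mechanisms that are truthful for every outcome of their coins and sort suppliers by any functions of their own reported costs, the least overpayment is $\Theta(\ln(1/\delta))$. We then construct a deterministic truthful mechanism, ordered by parities of the reports, that overpays by $O(1)$ and fails with exponentially small probability. This is optimal up to constants, even for a centre that can ask for all private information at once.

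## 1 INTRODUCTION

A buyer of forecasts often has to combine the work of many suppliers, since none can reach the required precision alone. Quotes are easy to collect, but the precision that a supplier can deliver may emerge only once it has been engaged and its terms settled. The buyer would like to work through the quotes from the cheapest upwards. However, the price that keeps the first supplier honest is the cost of replacing it, and this depends on precisions that are still unknown.

Papakonstantinou et al. [1] (see also [2]) resolve this conflict with a two-stage mechanism built on the scaled scoring rules of Miller et al. [3]. The centre shortlists $M$ agents, prices them using rejected bids, and hires from the list in random order until it has enough precision. The authors point out that ordering the list by cost would destroy truthfulness. They also show that, for uniform distributions, one way of forming the list gives the lowest payment in their family at each probability of success. This leaves open how much can be gained outside the family. Recent work on incentives for precision [4] and on buying data of unknown quality [5] hires a single supplier, so no ordering arises there.

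The conflict itself is known in other settings. Cole et al. [6] call a mechanism *prompt* if winners learn their payments immediately. Babaioff, Blumrosen and Roth [7] study prompt auctions with uncertain supply, and obtain a constant-factor welfare guarantee under a monotone hazard rate by serving a shortlist in a fixed order. In truthful bandit mechanisms, the need to compute payments from observed data likewise restricts the allocation [8]. When agents face posted prices in a fixed sequence, re-optimising the price loses $O(\ln N)$ against the deterministic benchmark [9], and Wang and Wang [10] prove that every pricing policy loses $\Omega(\ln N)$. Our centre has more freedom, since it sees all costs before choosing the order.

We show that this freedom is worth only a constant factor if it is used to sort the agents, but that another use of it removes all but a constant loss. Our results hold for large $N$ in the model of section 2, which has linear costs, independent and identically distributed types, and truthfulness for every outcome of the centre's coins.

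- We construct a deterministic two-stage mechanism that is incentive compatible and individually rational. It overpays by $O(1)$ and fails with probability at most $e^{-\gamma N}$. It uses the mean maximum precision, but not the distribution of costs.
- We prove that a two-stage mechanism with an *index order* and failure probability at most $\delta\le N^{-2}$ overpays by $\Omega(\ln(1/\delta))$. Index orders include fixed orders, random orders and cheapest-first, with arbitrary rules for skipping agents and stopping.
- For $e^{-\gamma N}\le\delta\le N^{-2}$, we determine the least overpayment in each of the following classes.

| Class of mechanisms | Least overpayment |
|---|---|
| The family of [1], in its uniform setting | $\Theta(\sqrt{N\ln(1/\delta)})$ |
| Two-stage, with an index order | $\Theta(\ln(1/\delta))$ |
| Two-stage, with any order | $\Theta(1)$ |
| Unrestricted form | $\Theta(1)$ |

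In particular, at $\delta=e^{-\gamma N}$ every index order overpays by a constant fraction of the whole bill, whereas our mechanism overpays by a bounded amount.

The construction borrows two known ideas. One is the parity device of hat-guessing puzzles, a kind of puzzle that Aggarwal et al. [11] used to derandomise auctions. The other is to price one group of agents with the bids of another [12]. Here parity serves to break the cycle in which every agent's price depends on the precisions of all the others.

Section 2 gives the model, and section 3 reduces payment rules to thresholds. Sections 4 and 5 describe and analyse the mechanism. Section 6 proves the remaining bounds in the table, and section 7 concludes.

## 2 ELICITING ESTIMATES IN TWO STAGES

Agent $i\in\{1,\dots,N\}$ privately knows its unit cost $c_i$ and its maximum precision $\kappa_i$ (written $\theta_i^c$ in [1]), which we call its *capacity*. It can privately choose a precision $\theta\le\kappa_i$ at cost $c_i\theta$. It then obtains an estimate $x_i$ and regards the outcome $x_0$ as distributed according to $\mathcal N(x_i,1/\theta)$. Agents are risk neutral, the outcome is eventually observed, and precisions add when estimates are fused.

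A deterministic **two-stage mechanism** has the following form.

1. Every agent reports a cost $\hat c_i$.
2. The centre approaches agents one at a time, using the reports so far to choose the next agent or to stop. An approached agent reports a capacity and is hired to produce that precision. It is immediately given its payment rule, which is a function of its estimate and $x_0$.
3. Agents that are not approached produce nothing and are paid nothing.

We require two properties, for all fixed reports of the other agents. *Incentive compatibility* means that it is optimal to report truthfully and produce the commissioned precision. *Individual rationality* means that doing so gives non-negative expected utility. As in [1], a realised payment may be negative. A randomised mechanism is a lottery over deterministic mechanisms with both properties.

A deterministic mechanism has an **index order** if there are real functions $s_1,\dots,s_N$ such that the agents it approaches are approached in increasing lexicographic order of their *keys* $(s_i(\hat c_i),i)$. Decisions to skip an agent or to stop may depend on all reports so far. In a randomised mechanism the functions may depend on the coins. The mechanism of [1] is an example, with each $s_i$ a random constant.

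To evaluate mechanisms, we take all costs and capacities to be independent and make three assumptions.

- Costs have a continuous, strictly increasing distribution function $F$ on $[\underline c,\overline c]\subset(0,\infty)$. The function $R(q)=qF^{-1}(q)$ is twice continuously differentiable on $[0,1]$, with $0<\lambda\le R''/2\le\Lambda$.
- Capacities have a common distribution on $(0,1]$ with mean $\mu$, and $P(\kappa_i\le\beta)>0$ for every $\beta>0$.
- The required precision is $\theta_0=p\mu N$ for a fixed $p\in(0,1)$.

The *uniform setting* of [1] has costs drawn from $\mathcal U(1,2)$ and capacities from $\mathcal U(0,1)$. It satisfies the first two assumptions, with $R(q)=q+q^2$.

Let $X$ be the total precision acquired. The *failure probability* is $P(X<\theta_0)$. Expected supply equals $\theta_0$ at the unit price $c^*=F^{-1}(p)$, and we define the *overpayment* as
$$\mathrm{OP}=E[\text{total payment}]-c^*\theta_0 .$$
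Throughout, $N$ is sufficiently large and $\gamma>0$ is a sufficiently small constant. Constants may depend on $p$ and the two distributions, but not on $N$ or $\delta$.

## 3 SCORING RULES AND THRESHOLDS

To hire an agent with reported capacity $\hat\kappa$ *at price* $\pi$ is to promise it
$$\pi\hat\kappa\left(2-\hat\kappa(\hat x-x_0)^2\right),$$
where $\hat x$ is its reported estimate. This is the logarithmic scoring rule, scaled as in [1]. If the agent produces precision $\theta$, its expected payment is at most
$$\pi\left(2\hat\kappa-\hat\kappa^2/\theta\right)=\pi\theta-\pi(\theta-\hat\kappa)^2/\theta\le\pi\theta, \tag{1}$$
where the left side is $-\infty$ for $\theta=0$. The payment $\pi\theta$ is attained in expectation when $\theta=\hat\kappa$ and the estimate is reported truthfully.

The next two lemmas adapt the standard threshold description of truthful auctions [13].

**Lemma 1** *Suppose each agent has a threshold $t_i$ that does not depend on its own reports. Suppose it is hired if $\hat c_i<t_i$, is not hired if $\hat c_i>t_i$, and has price $t_i$ whenever hired. Then incentive compatibility and individual rationality hold.*

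*Proof.* By (1), no strategy gives expected utility above $\max(t_i-c_i,0)\,\kappa_i$. Truthful behaviour attains this value. □

**Lemma 2** *In every deterministic two-stage mechanism, agent $i$ has a threshold $t_i\in[\underline c,\overline c]$, depending only on the types of the others, with the following properties.*

*(a) It is hired if $c_i<t_i$ and is not hired if $c_i>t_i$. When hired, its expected payment is at least $t_i\kappa_i$.*

*(b) If it is hired, then $t_i$ does not change when the capacities of agents not approached before it are altered.*

*Proof.* Fix the types of the others. Whether $i$ is approached does not depend on $\kappa_i$. Let $t_i$ be the supremum of the costs at which it is hired, or $\underline c$ if there are none.

Now fix $\kappa_i$. Two cost types that are both hired can imitate each other, so they have the same expected payment $\Pi$. A type with $c_i\kappa_i<\Pi$ must be hired, since it would otherwise gain by imitation. A type with $c_i\kappa_i>\Pi$ cannot be hired, by individual rationality. Hence $t_i=\min(\Pi/\kappa_i,\overline c)$ whenever some type is hired, which gives (a).

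The alteration in (b) leaves the history unchanged up to the point where $i$ receives its payment rule. It therefore leaves $\Pi$ and $t_i$ unchanged. □

Write $q_i=F(t_i)$. Since $t_i$ is independent of $(c_i,\kappa_i)$, agent $i$ supplies $\mu E q_i$ and is paid at least $\mu E R(q_i)$ in expectation. Expanding $R$ around $p$ and using $\mu NR(p)=c^*\theta_0$ gives
$$\mathrm{OP}\ge R'(p)(EX-\theta_0)+\lambda\mu\sum_iE(q_i-p)^2. \tag{2}$$
If the prices equal the thresholds, then also
$$\mathrm{OP}\le R'(p)(EX-\theta_0)+\Lambda\mu\sum_iE(q_i-p)^2. \tag{3}$$
Here $R'(p)\ge R'(0)=\underline c>0$. The centre must therefore keep the thresholds close to $c^*$ while landing just above $\theta_0$.

## 4 THE MECHANISM

The building block is a *quartet*, which consists of four sets of agents arranged in two pairs. Each pair has a switch that turns one of its members *on* and the other *off*. For a member $A$, let $A'$ be its partner, and let $A^+$ and $A^-$ be the on and off members of the other pair. When $A$ is on, its borderline agents will correct for the random capacities found in $A'$ and $A^+$. We use two immediate facts.

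- **(Q1)** As $A$ ranges over the two on members, $A'$ and $A^+$ list all four members exactly once.
- **(Q2)** If $A$ is off, then both $A'$ and $A^+$ are on.

Set
$$n=\lfloor N/25\rfloor,\qquad k=\lceil pn\rceil,\qquad a=\lceil n^{2/3}\rceil,\qquad w=\lceil\sqrt n\,\rceil,$$
with $N$ large enough that $1\le k-a$ and $k+a\le n$. In advance, the centre forms 25 *cells* of $n$ agents and discards the rest. One cell is the *pilot*. The others form four *blocks*, each with four *coarse* cells, one *fine* cell and one *reserve* cell. The coarse cells of each block are a quartet, and so are the four blocks. In the description below, capacities are the reported ones.

**First Stage**

1. All agents report their costs. Let $b_1\le\dots\le b_n$ be the reports in the pilot. The *rank* $r_i$ of any other agent is the least $r$ with $\hat c_i\le b_r$, or $n+1$ if there is none.
2. The *band* of an agent is $(k-a,k+a]$ if it is coarse, $(k,k+w]$ if it is fine, and $(k,n]$ if it is a reserve. The agent is *low*, *marginal* or *high* according to whether its rank is below, inside or above its band.
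3. A pair of coarse cells counts its marginal agents. A pair of blocks counts the marginal agents in its fine and reserve cells. In each pair, the first member is on if the count is even, and the second is on if it is odd.

**Offers**

We define the offers as functions of all the capacities. Theorem 1 will show that the centre knows each offer by the time it is needed.

Let $X_0$ be the total capacity of the $k$ cheapest pilot agents, and put
$$Q=(\theta_0-X_0)/2,\qquad T=Q/2-3\mu w/4 .$$
Let $L_C$ be the total capacity of the low agents of a coarse cell $C$. Let $L_B$ be that of the low fine and reserve agents of a block $B$. For each coarse cell $C$ of $B$, let $h_C$ be the integer in $[k-a,k+a]$ nearest to
$$k-2a+\frac1\mu\left(\frac{T-L_B}{2}-L_{C'}-L_{C^+}\right). \tag{4}$$

- A marginal agent of a coarse cell $C$ has offer $\tau_i=h_C$ if $C$ is on, and $\tau_i=k$ if $C$ is off.

The *core* of a block $B$ consists of all its low agents and its marginal coarse agents with $r_i\le\tau_i$. Let $Z_B$ be the total capacity of the core, and let $V_B$ be that of the marginal fine agents of $B$. For each of the four blocks, define the *deficit*
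$$d_B=Q-Z_{B'}-Z_{B^+}-V_{B^-}. \tag{5}$$

- A marginal fine agent of an off block has $\tau_i=k+w$. In an on block $B$, it has $\tau_i=k+w$ if the lower-numbered marginal fine agents of $B$ have total capacity below $d_B$, and $\tau_i=k$ otherwise.
- A marginal reserve agent of $B$ has $\tau_i=n$ if $B$ is on and $V_B<d_B$, and $\tau_i=k$ otherwise.
- A low or high agent has the offer given by the same rules **with its own switch reversed**. Its own switch is the one that would count it if it were marginal.

Outside the pilot, agent $i$ is hired exactly when $r_i\le\tau_i$, and its price is $b_{\tau_i}$. Each offer lies between the endpoints of the agent's band, so all low agents are hired and no high agent is.

**Second Stage**

The centre hires the following agents in turn.

1. The $k$ cheapest pilot agents, at price $b_{k+1}$.
2. The cores of the two on blocks.
3. The marginal fine agents of the two off blocks.
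4. The cores of the two off blocks.
5. In each on block $B$, the marginal fine agents in numerical order, for as long as their total is below $d_B$. If they run out while it is still below $d_B$, the centre hires all marginal reserve agents of $B$.

Within a core, the order is:

(i) the low fine and reserve agents;

(ii) the low agents of the on coarse cells;

(iii) the low agents of the off coarse cells;

(iv) the marginal coarse agents with $r_i\le\tau_i$.

The switches are what make this possible. By (Q1), the corrections cover every member of a quartet, so they form a cycle. If the low agents' prices had the same dependencies, Lemma 2(b) would leave no valid order. But a low agent's price is determined by what would happen if it became marginal, and that change reverses its switch. By (Q2), these hypothetical dependencies run only from off members to on members, and so contain no cycle.

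## 5 PROOF OF THE MECHANISM'S PROPERTIES

We establish three things:

1. The mechanism can be carried out in two stages and has the required incentives.
2. Its failure probability is exponentially small.
3. Its overpayment is bounded.

**Theorem 1** *For every profile of reports, each hiring decision and price is determined by the cost reports and the capacities of the agents already hired. The mechanism is incentive compatible and individually rational.*

*Proof.* The ranks and switches are known after the first stage, and $Q$ and $T$ are known after step 1. Consider the hiring of the core of a block $B$.

In (i), if $B$ is on, the offers are computed as though it were off. They are then the constants $k+w$ and $k$. If $B$ is off, they depend on $d_B$ and on the capacities of its marginal fine agents. By (Q2), $Z_{B'}$ and $Z_{B^+}$ were learnt in step 2. The marginal fine agents of both $B$ and $B^-$ were hired in step 3. These offers are therefore known in step 4.

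In (ii), the offers equal $k$. In (iii), the offer in cell $C$ is $h_C$. This uses $L_B$, known from (i), and $L_{C'}$ and $L_{C^+}$, known from (ii) by (Q2). In (iv), every quantity in (4) is known.

In step 3 the offers are constant. In step 5 the deficits are known, and each decision uses only these and the capacities already collected in that step.

For incentives we apply Lemma 1. A pilot agent's threshold is the $k$th lowest of the other pilot reports. Any other agent in a cell is hired exactly when $\hat c_i\le b_{\tau_i}$, so it suffices to show that $\tau_i$ does not depend on its own reports.

Whether or not $i$ is marginal, the switch position used for $\tau_i$ is set by one plus the number of *other* agents counted by that switch. The value $h_C$ uses no report from $C$, and $d_B$ uses no report from $B$. Beyond these, a fine agent's offer uses only lower-numbered fine agents, and a reserve agent's offer uses only $V_B$. None of this involves $i$'s reports. □

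The remaining proofs need two concentration bounds. Let $G_r=F(b_r)$, so that $G_1,\dots,G_n$ are uniform order statistics. For a non-pilot cell $C$, let $S_C(r)$ be the total capacity of its agents of rank at most $r$, and put $e_C(r)=S_C(r)-\mu r$. Define
$$\Xi=w+\max_r|nG_r-r|+|X_0-\mu k|+\sum_C\big(|e_C(k-a)|+|e_C(k)|+|e_C(n)|\big),$$
$$\Delta=\max_C\ \max_{k-a\le r<r'\le k+a}|e_C(r')-e_C(r)| .$$

**Lemma 3** *We have $P(\Xi>w+s)\le O(1)\,e^{-\Omega(s^2/n)}$ for $s\ge0$, and hence $E\,\Xi^2=O(n)$. For fixed $\varepsilon\in(0,1)$, we have $P(\Delta>\varepsilon w)\le e^{-\Omega(n^{1/3})}$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [14] gives $P(\max_r|nG_r-r|>s)\le2e^{-2s^2/n}$. Given the pilot's costs, $S_C(r)$ and $X_0$ are sums of at most $n$ independent variables in $[0,1]$, with means $\mu nG_r$ and $\mu k$. Hoeffding's inequality and a union bound over the constantly many terms of $\Xi$ prove the first claim.

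For the second claim we use Bernstein's inequality. It implies that a sum of independent $[0,1]$ variables with mean $\nu$ deviates from $\nu$ by $s$ or more with probability at most $2e^{-s^2/(2\nu+s)}$.

Fix $C,r,r'$, and let $j=r'-r\le2a$ and $s=\varepsilon w/2\le a$. The spacing $G_{r'}-G_r$ is distributed as $G_j$, and $P(G_j\le y)=P(\mathrm{Bin}(n,y)\ge j)$. Taking $y=(j\pm s)/n$ shows that
$$|n(G_{r'}-G_r)-j|\le s$$
except with probability $4e^{-s^2/(7a)}$. Given pilot costs with this property, $S_C(r')-S_C(r)$ has mean at most $3a$ and within $s$ of $\mu j$. It is within $s$ of this mean except with probability $2e^{-s^2/(7a)}$. Since $s^2/a=\Omega(n^{1/3})$, a union bound over the $O(n^2)$ choices completes the proof. □

Since $\theta_0=25\mu k+O(1)$, the definitions give
$$Q=12\mu k+O(\Xi),\quad T=6\mu k+O(\Xi),\quad L_B=2\mu k+O(\Xi),\quad L_C=\mu(k-a)+O(\Xi). \tag{6}$$
Also, by (Q1) and (5), the precision collected in steps 1 to 4 is exactly
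$$\theta_0-\sum_{B\text{ on}}d_B. \tag{7}$$

**Theorem 2** *Under the assumptions of section 2, the mechanism fails with probability at most $e^{-\gamma N}$.*

*Proof.* A core contains all the low agents of its block, so (6) gives $Z_B\ge6\mu k-4\mu a-O(\Xi)$. Hence $d_B\le8\mu a+O(\Xi)$. The marginal reserve agents of $B$ have total capacity $\mu(n-k)+O(\Xi)$.

Now $a=o(n)$ and $n-k=\Omega(n)$. There is therefore a constant $\varepsilon>0$ such that these reserves cover $d_B$ whenever $\Xi\le\varepsilon n$. In that case step 5 collects at least $d_B$ in each on block, and (7) gives $X\ge\theta_0$. Lemma 3 bounds the remaining probability. □

**Theorem 3** *Under the assumptions of section 2, the mechanism has $EX\le\theta_0+2+o(1)$ and $\mathrm{OP}=O(1)$.*

*Proof.* By (6), expression (4) equals $k+O(\Xi)$. Choose a constant $\varepsilon\le\mu/40$ so small that (4) lies in $[k-a,k+a]$ whenever $\Xi\le\varepsilon a$. Let $\mathcal G$ be the event that $\Xi\le\varepsilon a$ and $\Delta\le\varepsilon w$. By Lemma 3, its complement has probability $e^{-\Omega(n^{1/3})}$.

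Suppose $\mathcal G$ holds, so that each $h_C$ is within $1/2$ of (4). Fix a block $B$, and let $\tau_C$ be the offer to the marginal agents of its coarse cell $C$. Then $Z_B=L_B+\sum_CS_C(\tau_C)$ is within $4\Delta$ of
$$L_B+\sum_CL_C+\mu\sum_C(\tau_C-k+a)=L_B+\sum_CL_C+4\mu a+\mu\sum_{C\text{ on}}(h_C-k).$$
By (4) and (Q1), the right side is within $1$ of $T$. Thus
$$|Z_B-T|\le4\Delta+1,\qquad |V_B-\mu w|\le\Delta,$$
where the second bound comes directly from the definition of $\Delta$. Since $Q-2T=3\mu w/2$, equation (5) gives
$$|d_B-\mu w/2|\le9\Delta+2 .$$
As $\Delta\le\mu w/40$, we obtain $0<d_B<V_B$ for all four blocks.

It follows that, on $\mathcal G$, every reserve agent has offer $k$ in either position of its switch. Moreover, step 5 exceeds each of its two deficits by at most $1$, so $X\le\theta_0+2$ by (7). Since $X\le N$ always, $EX\le\theta_0+2+o(1)$.

On $\mathcal G$, every offer satisfies $|\tau_i-k|=O(\Xi)$. For coarse agents this follows from the estimate of (4), for fine agents from $w\le\Xi$, and for reserve agents from the previous paragraph. These agents have $q_i=G_{\tau_i}$, and pilot agents have $q_i\in\{G_k,G_{k+1}\}$. Hence $|q_i-p|=O(\Xi/n)$ for all but the at most 24 discarded agents. Therefore
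$$\sum_iE(q_i-p)^2\le O(N/n^2)\,E\,\Xi^2+Ne^{-\Omega(n^{1/3})}+24=O(1),$$
and (3) gives the result. □

**Corollary 1** *The expected production cost of the mechanism exceeds by at most $O(1)$ that of any full-information allocation with failure probability at most $1/N$.*

*Proof.* Let $W(q)=\int_0^qF^{-1}$. Since $F^{-1}$ is bounded and differentiable at $p$, we have $W(q)\le W(p)+c^*(q-p)+O((q-p)^2)$. By the bounds in the last proof, our expected cost $\mu\sum_iEW(q_i)$ is at most $\mu NW(p)+O(1)$.

Any allocation of total precision $X$ costs at least $c^*X-\sum_i\kappa_i(c^*-c_i)_+$. This has expectation $\mu NW(p)+c^*(EX-\theta_0)$, and $EX\ge\theta_0-1$ under the stated failure probability. □

## 6 COMPARATIVE EVALUATION

We now compare the mechanism with the other classes in the table, starting with the family of [1].

**Theorem 4** *In the uniform setting, for $e^{-\gamma N}\le\delta\le N^{-2}$, the least overpayment in the family of [1] subject to failure probability at most $\delta$ is $\Theta(\sqrt{N\ln(1/\delta)})$.*

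*Proof.* A mechanism in this family fails exactly when its $M$ shortlisted capacities sum to less than $\theta_0=pN/2$. Theorem 5 of [1] states that, for given $M$, the expected payment is least when the shortlist consists of the $M$ cheapest agents, priced at the next cost. That price is independent of $X$ and has mean $1+(M+1)/(N+1)$. Since $(1-\delta)\theta_0\le EX\le\theta_0+1$, we have
$$\mathrm{OP}=\tfrac p2(M-pN)+O(1).$$
By Hoeffding's inequality, $M=pN+O(\sqrt{N\ln(1/\delta)})$ suffices, and this is below $N$ for small $\gamma$.

Conversely, $M\ge pN$, since otherwise symmetry gives a failure probability of at least $1/2$. There is a constant $\eta\in(0,1)$ such that, for every $l\ge1$, a sum of $l$ capacities is below $l/2-\sqrt l/4$ with probability at least $\eta$. Indeed, each such probability is positive, and so is their limit by the central limit theorem.

Let $j=\lfloor\ln(1/\delta)/(2\ln(1/\eta))\rfloor$, so that $1\le j\le M$. Split the shortlist into $j$ groups of size at least $M/(2j)$. With probability at least $\eta^j>\delta$, the total capacity is below $M/2-\sqrt{jM/32}$. This value must therefore exceed $\theta_0$, which gives $M-pN\ge\sqrt{jM/8}$. □

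The next theorem shows that no way of sorting the agents closes the gap. Its proof finds a point in the order after which only a few decisions can still respond to newly revealed capacities.

**Theorem 5** *Under the assumptions of section 2, every two-stage mechanism with an index order and failure probability at most $\delta\le N^{-2}$ has $\mathrm{OP}=\Omega(\ln(1/\delta))$. This holds even if the mechanism is randomised and knows both distributions.*

*Proof.* Put
$$\beta=\frac{p\mu}{8},\qquad\rho=P(\kappa_i\le\beta)\in(0,1),\qquad m=\left\lfloor\frac{\ln(1/\delta)}{4\ln(1/\rho)}\right\rfloor .$$
Failure is certain if all capacities are at most $\beta$. Hence $\delta\ge\rho^N$, and $1\le m\le N/4$. Call a cost $c$ *cheap* if $F(c)<p/2$, and let $H$ be the number of agents with $q_i<p/2$.

*Step 1: a cut in the order.* Fix the coins. Let $U_i$ be the set of all keys that are at least as large as agent $i$'s key at some cheap cost. These sets are upward closed in a total order, so they are nested. Relabel the agents, keeping their keys, so that $U_1\subseteq\dots\subseteq U_N$. Call an agent *late* if its actual key is in $U_m$, and *early* otherwise. Every early key is smaller than every late key, and an agent $i\le m$ with a cheap cost is late.

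*Step 2: most thresholds ignore the late capacities.* We claim that, if $i>m$ and $q_i\ge p/2$, then altering the capacities of late agents does not change $t_i$.

Since $t_i$ does not depend on $\kappa_i$, we may assume that some other agent is late. Let $z$ be the least key of such an agent. As $z\in U_m\subseteq U_i$, there is a cheap cost $c'$ at which $i$'s key is at most $z$. It is strictly smaller, because different agents have different keys. Also $c'<t_i$, because $F(c')<p/2\le q_i$. With cost $c'$, agent $i$ would thus be hired before any of the other late agents is approached. Its threshold does not depend on its own cost, so Lemma 2(b) proves the claim.

*Step 3: few agents can repair a shortfall.* Let $\mathcal F$ consist of the coins, all the costs, and the capacities of the early agents. Define
$$J=\{i\text{ late}:\ i\le m\ \text{ or }\ q_i<p/2\},$$
so that $|J|\le m+H$. By step 2, for $i>m$ the condition $q_i\ge p/2$ holds either for all values of the late capacities or for none. Thus $\mathcal F$ determines $J$.

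Almost surely, $\mathcal F$ also determines which agents outside $J$ are hired. For early agents, this is because no late agent is approached before them. For late agents outside $J$, it follows from step 2, since $c_i=t_i$ has probability zero.

Let $D$ be $\theta_0$ minus the precision acquired outside $J$. Given $\mathcal F$, the capacities in $J$ have their original distribution and are independent of each other and of $D$. The mechanism fails if $D>2\beta m$, $|J|\le2m$, and all capacities in $J$ are at most $\beta$. Therefore
$$\delta\ge\rho^{2m}\,P(D>2\beta m,\ |J|\le2m).$$
We have $\rho^{2m}\ge\sqrt\delta$, and Markov's inequality gives $P(|J|>2m)\le EH/m$. Hence
$$P(D>2\beta m)\le\sqrt\delta+EH/m. \tag{8}$$

*Step 4: the cost of leaving so small a shortfall.* Let $Y$ be the total capacity of the agents $i\le m$ with cheap costs. Then $Y\le m$ and $EY=mp\mu/2=4\beta m$. All these agents are in $J$, and any of them that is not hired has $q_i<p/2$. So $X-\theta_0\ge Y-H-D$, and consequently
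$$(X-\theta_0)_++H\ \ge\ Y-2\beta m-m\,\mathbf 1\{D>2\beta m\}.$$
Taking expectations and applying (8) gives
$$E(X-\theta_0)_++2EH\ge(2\beta-\sqrt\delta)\,m=\Omega(m).$$
Finally, (2) yields
$$\mathrm{OP}\ge R'(p)\big(E(X-\theta_0)_+-\delta\theta_0\big)+\tfrac14\lambda\mu p^2\,EH=\Omega(m),$$
since $\delta\theta_0\le1/N$. □

This bound is attained by the re-solving rule analysed in [9, 10], once a final group of agents is held back.

**Theorem 6** *Under the assumptions of section 2, for $e^{-\gamma N}\le\delta\le N^{-2}$, there is a two-stage mechanism with a fixed order, using $F$ and $\mu$, that has failure probability at most $\delta$ and $\mathrm{OP}=O(\ln(1/\delta))$.*

*Proof.* Let $\ell=\lceil A\ln(1/\delta)\rceil$ for a large constant $A$. For small $\gamma$ we have $\ell<N$. When $r\ge\ell$ agents remain, let $z_r$ be the precision still needed divided by $\mu r$, so that $z_N=p$. Give up if $z_r\notin[p/2,(1+p)/2]$. Otherwise, if $r>\ell$, give the next agent the threshold and price $F^{-1}(z_r)$. Hire from the last $\ell$ agents at price $\overline c$ until $\theta_0$ is reached. Lemma 1 applies, and $X\le\theta_0+1$.

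If $r>\ell$ and the next agent supplies $y\in[0,1]$, then
$$z_{r-1}-z_r=\frac{\mu z_r-y}{\mu(r-1)} .$$
This increment has conditional mean zero and absolute value at most $1/(\mu(r-1))$. Apply Azuma's inequality to the process stopped on giving up. The centre gives up with probability $e^{-\Omega(\ell)}$. Otherwise it needs at most $\mu\ell(1+p)/2$ from the last $\ell$ agents. By Hoeffding's inequality, they fall short with probability $e^{-\Omega(\ell)}$. For large $A$, the failure probability is thus at most $\delta$.

The stopped martingale has variance $O(1/r)$ when $r$ agents remain. Hence
$$\sum_iE(q_i-p)^2\le O(\ln N)+\ell+N\delta=O(\ln(1/\delta)),$$
and (3) completes the proof. □

Lastly, we drop the two-stage form. An *unrestricted* mechanism may collect all costs and capacities at once and commission any precision up to each agent's capacity. It must still be incentive compatible and individually rational.

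**Theorem 7** *Under the assumptions of section 2, every unrestricted mechanism with failure probability at most $N^{-2}$ has $\mathrm{OP}=\Omega(1)$.*

*Proof.* Fix the coins, all capacities and the costs of the agents other than $i$. Let $y_i(v)\in[0,\kappa_i]$ be the precision that $i$ produces when $F(c_i)=v$. Each cost type can copy both the reports and the production of any other, so Myerson's payment formula [13] applies. It states that the expected payment over $v$ is $\int_0^1R'(v)y_i(v)\,dv$ plus the utility of the highest cost type, which is non-negative. Since $R'$ is increasing, the integral is at least $\kappa_iR\big(\int_0^1y_i/\kappa_i\big)$.

Let $K=\sum_i\kappa_i$ and $\bar X=E[X\mid\kappa_1,\dots,\kappa_N]$. By Jensen's inequality, the expected total payment given the capacities is at least $KR(\bar X/K)$. Expanding around $p$, with $E[pK]=\theta_0$ and $K\le N$, gives
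$$\mathrm{OP}\ge R'(p)(EX-\theta_0)+\frac{\lambda}{N}E(\bar X-pK)^2 .$$
The first term is at least $-O(1/N)$. Capacities have positive variance, so the central limit theorem gives
$$E|\bar X-pK|\ge E(\theta_0-pK)_+-E(\theta_0-\bar X)_+\ge\Omega(\sqrt N)-\theta_0N^{-2}.$$
The second term is therefore $\Omega(1)$. □

Theorems 2, 3 and 7 give the last two rows of the table.

## 7 CONCLUSIONS

In a large market with linear costs and independent, identically distributed types, hiring suppliers one at a time on final terms need cost the centre only a bounded amount. This remains true when failure must be exponentially unlikely. Sorting suppliers by their own reports, in any way, costs an amount proportional to $\ln(1/\delta)$. Our mechanism avoids this by letting one supplier's report change the order in which the others are approached.

The results are asymptotic. We have not optimised the constants, and claim no improvement for markets as small as the seven agents simulated in [1]. Theorem 5 also relies on truthfulness for every outcome of the centre's coins, a property that both our mechanism and that of [1] possess. If truthfulness only in expectation over the coins is acceptable, the implicit payments of Babaioff, Kleinberg and Slivkins [15] suggest a different route.

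One question remains. Our mechanism fills two separate quotas, so it may continue hiring after the total has reached $\theta_0$, with an expected surplus of at most $2+o(1)$. We do not know whether bounded overpayment and exponentially small failure probability are compatible if the centre must stop the moment $\theta_0$ is reached.
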